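# Sharp C Map Bounds for Tailored Rectifiers: The Worst Case Is Almost Shortcut-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network is hard to train when its C map, which sends input correlations to output correlations at initialization, is close to a constant. The Tailored Activation Transformation (TAT) prevents this in Leaky ReLU networks by fixing the single value $\mathcal C_f(0)=\eta$. The theorem behind TAT bounds the distance from $\mathcal C_f$ to the identity by $\min\{4\eta,1+\eta\}$, and the distance from $\mathcal C_f'$ to $1$ by $\min\{4\eta,1\}$. We determine the exact worst case of both quantities over all architectures, for every $\eta$ and every slope $\alpha\ge0$. One network attains both: a vanilla network followed by at most one residual block. We also find the exact range of $\mathcal C_f(c)$ at every $c$. It follows that the optimal constant is $\pi$ rather than $4$, that for fixed $\alpha>0$ the smallest possible slope of $\mathcal C_f$ has order $(1-\eta)^{3/2}$, and that at fixed $\eta$ a vanilla network's C map improves monotonically with depth. We give further sharp bounds for negative slopes and for smooth activations.

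## 1 Introduction

Signal propagation at initialization is a standard guide to the design of deep networks. At infinite width, the correlation between the outputs for two inputs is a deterministic function of the input correlation, called the C map (Poole et al., 2016; Daniely et al., 2016). Without intervention this function flattens as depth grows (Schoenholz et al., 2017; Hayou et al., 2019).

Deep Kernel Shaping (Martens et al., 2021) and TAT (Zhang, Botev and Martens, 2022) counter this by modifying the activation function. For Leaky ReLUs, TAT chooses the negative slope so that the C map of the whole network takes a prescribed value $\eta$ at $0$. Theorem 1 of Zhang et al. (2022) justifies this choice by showing that $\eta$ controls the entire map, whatever the architecture. It leaves open how tight that control is, and which architectures are the worst.

Later work has concentrated on large-depth limits. Li et al. (2022) derived a covariance SDE for shaped networks, Hayou and Yang (2023) obtained an ODE for scaled ResNets, and Li and Nica (2024) related the two. Joudaki and Hofmann (2024) studied convergence of the iterated map to a fixed point, including the effect of residual connections. Combette et al. (2026) analyzed deep correlation flow for critical smooth activations. We know of no improvement of the architecture-independent bounds of Zhang et al. (2022).

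In this work we solve the extremal problem behind those bounds. To each network and each input correlation $c$ we assign an *effective depth*, the fractional number of vanilla layers that would move $c$ equally far. We prove that the effective depth is nondecreasing in $c$ for every architecture, and that it is constant only for an explicit one-parameter family of C maps. The sharp Leaky ReLU bounds for $\alpha\ge0$ all follow from this fact. Table 1 summarizes the results.

**Table 1:** Bounds valid for all architectures. Here $D_0=\max_c|\mathcal C_f(c)-c|$ and $D_1=\max_c|\mathcal C_f'(c)-1|$. The maps $P$, $\Delta$ and $S_t$ and the constants $\tau,\kappa$ are defined in Section 4. Every entry in the last column is attained.

| Setting | Quantity | Zhang et al. (2022) | This paper |
|---|---|---|---|
| given slope $\alpha\ge0$ | $D_0$ | $\min\{4\eta,1+\eta\}$ | $1+P(-1)$ |
| given slope $\alpha\ge0$ | $D_1$ | $\min\{4\eta,1\}$ | $1-P'(-1)$ |
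| any slopes $\ge0$ | $D_0$ | $\min\{4\eta,1+\eta\}$ | $\Delta(\eta)$ |
| any slopes $\ge0$ | $D_1$ | $\min\{4\eta,1\}$ | $\min\{\pi\eta,1\}$ |
| any real slopes | $D_0$, $D_1$ | not stated | $\min\{\pi\eta,2\}$ |
| smooth activations | $D_0$ | $2\tau$ | $1+S_{\tau/\kappa}(-1)$ |

## 2 Background

We use the infinite-width framework of Martens et al. (2021) and Zhang et al. (2022), with all q values equal to $1$.

### 2.1 Local C maps

Let $\phi$ be an activation function with $\mathbb E[\phi(z)^2]=1$ for $z\sim\mathcal N(0,1)$. Its *local C map* is $\mathcal C(c)=\mathbb E[\phi(z_1)\phi(z_2)]$, where $z_1,z_2$ are standard Gaussians with correlation $c$. This map is *positive definite*: $\mathcal C(c)=\sum_{n\ge0}b_nc^n$ with $b_n\ge0$ and $\sum_n b_n=1$ (Daniely et al., 2016).

The normalized Leaky ReLU (LReLU) with slope $\alpha$ is $\sqrt{2/(1+\alpha^2)}\,(\max\{x,0\}+\alpha\min\{x,0\})$. By Lemma 1 of Zhang et al. (2022), which builds on Cho and Saul (2009), its local C map is

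$$
\mathcal C_s(c)=c+s\,g(c),\qquad g(c)=\sqrt{1-c^2}-c\arccos c,\qquad s=s(\alpha)=\frac{(1-\alpha)^2}{\pi(1+\alpha^2)}. \tag{1}
$$

We have $g'(c)=-\arccos c$ and $g''(c)=(1-c^2)^{-1/2}$. Thus $g$ is strictly decreasing and strictly convex, with $g(-1)=\pi$, $g(0)=1$ and $g(1)=0$.

Nonnegative slopes give $s\in[0,1/\pi]$, and real slopes give $s\in[0,2/\pi]$. Since $s(\alpha)=s(1/\alpha)$ and $\alpha=1$ is linear, the case $\alpha\ge0$ reduces to $0\le\alpha<1$. On $[0,1]$ the function $s(\alpha)$ is decreasing.

### 2.2 Global C maps for general topologies

A *network* $f$ is a finite directed acyclic graph of affine layers, nonlinear layers and normalized sums. Its *global C map* $\mathcal C_f$ is computed node by node:

- The input carries the identity map $\mathrm{id}$, and affine layers leave the map unchanged.
- A nonlinear layer with local map $\mathcal C$ sends $F$ to $\mathcal C\circ F$.
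- A normalized sum with weights $w_i$, where $\sum_iw_i^2=1$, sends $(F_i)$ to $\sum_iw_i^2F_i$.

These operations preserve positive definiteness. A *vanilla* network has no sums.

Let $\mathcal F_s$ be the smallest set of maps that contains $\mathrm{id}$ and is closed under finite convex combinations and under $F\mapsto\mathcal C_s\circ F$. For $s=s(\alpha)$, this is the set of global C maps of LReLU networks with slope $\alpha$. By (1),

$$
\mathcal C_{\lambda s}=(1-\lambda)\,\mathrm{id}+\lambda\,\mathcal C_s\qquad(0\le\lambda\le1), \tag{2}
$$

which is the identity behind Proposition 1 of Zhang et al. (2022). Hence $\mathcal F_s$ also contains the C map of every network whose layers have possibly different slopes $\alpha_j$ with $s(\alpha_j)\le s$.

## 3 Existing Bounds and Their Limitations

For an LReLU network with $\alpha\ge0$ and $\mathcal C_f(0)=\eta$, Theorem 1 of Zhang et al. (2022) states that

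$$
D_0:=\max_{c\in[-1,1]}|\mathcal C_f(c)-c|\le\min\{4\eta,1+\eta\},\qquad
D_1:=\max_{c\in[-1,1]}|\mathcal C_f'(c)-1|\le\min\{4\eta,1\}. \tag{3}
$$

Their Theorem 2 gives $D_0,D_1\le2\,\mathcal C_f''(1)$ for smooth activations with $\mathcal C_f'(1)=1$.

The constant $4$ comes from estimating the coefficients $b_n$, in the manner of Martens et al. (2021). That method cannot give a smaller constant. The positive definite map $c+\eta(1-c)^2$, with $\eta\le1/2$, has value and derivative $1$ at $c=1$, and both of its deviations equal $4\eta$. An improvement must therefore use the way LReLU layers compose.

The bounds (3) also ignore $\alpha$, and they say little at the values $\eta=0.9$ and $\eta=0.95$ used in practice. For $\eta\ge1/4$ the bound on $D_1$ permits $\mathcal C_f'$ to vanish. The estimate $\mathcal C_f'(0)\ge1-2\eta$ from the same proof is empty for $\eta\ge1/2$.

## 4 Sharp Bounds for Tailored Activations

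All proofs are in Appendix A.

### 4.1 Sharp bounds for Leaky ReLUs

Fix $0\le\alpha<1$ and write $s=s(\alpha)$ and $\mathcal C=\mathcal C_s$. Let $\mathcal C^k$ denote the $k$-fold iterate. For $t=k+\lambda$ with $k\ge0$ an integer and $\lambda\in[0,1]$, put

$$
P_t=(1-\lambda)\,\mathcal C^k+\lambda\,\mathcal C^{k+1}=\mathcal C_{\lambda s}\circ\mathcal C^k. \tag{4}
$$

This is the C map of $k$ vanilla layers followed by one residual block with a single nonlinear layer and shortcut weight $\sqrt{1-\lambda}$.

For $c<1$, the map $t\mapsto P_t(c)$ is an increasing bijection from $[0,\infty)$ to $[c,1)$ (Lemma 1). So for $F\in\mathcal F_s$ and $c\in[-1,1)$ we can define the *effective depth* $t_F(c)$ by

$$
F(c)=P_{t_F(c)}(c).
$$

**Proposition 1.** *For every $F\in\mathcal F_s$, either $F=P_t$ for some $t\ge0$, or $t_F$ is strictly increasing on $[-1,1)$.*

In words, a general architecture acts like a shallower vanilla network on dissimilar inputs and like a deeper one on similar inputs. Our main result follows from this.

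**Theorem 1.** *Let $0\le\alpha<1$ and $0<\eta<1$, and let $P$ be the unique map $P_t$ with $P_t(0)=\eta$. Let $f$ be any LReLU network with slopes in $[\alpha,1]$ and $\mathcal C_f(0)=\eta$.*

*(a) We have*

$$
\max_{c\in[-1,1]}|\mathcal C_f(c)-c|\le1+P(-1),\qquad \max_{c\in[-1,1]}|\mathcal C_f'(c)-1|\le1-P'(-1).
$$

*Both are equalities when $\mathcal C_f=P$, and the first is an equality only in that case.*

*(b) Pointwise,*

$$
\begin{aligned}
\eta+(1-\eta)c&<\mathcal C_f(c)\le P(c) &&\text{for } -1\le c<0,\\
P(c)&\le \mathcal C_f(c)<\eta+(1-\eta)c &&\text{for } 0<c<1.
\end{aligned}
$$

*For each such $c$, every value in the indicated interval is attained by a network with slope $\alpha$ and $\mathcal C_f(0)=\eta$. If $\mathcal C_f(c)=P(c)$ at one such $c$, then $\mathcal C_f=P$.*

*(c) $\mathcal C_f'(c)\ge P'(c)$ for all $c\in[-1,0]$.*

In particular, the set of possible values of $D_0$ is exactly $(2\eta,\,1+P(-1)]$. When $\eta=\mathcal C^L(0)$, the extremal map is that of the $L$-layer vanilla network. So no network with shortcuts that has the same $\alpha$ and $\eta$ is further from the identity.

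Taking $\alpha=0$ gives the best possible bounds that depend on $\eta$ alone. Let $r_{-1}=-1$ and $r_k=\mathcal C_{1/\pi}(r_{k-1})$ be the ReLU orbit, so that $r_0=0$, $r_1=1/\pi$, $r_2\approx0.494$ and $r_3\approx0.605$. Let $\Delta$ be the piecewise linear function on $[0,1)$ with nodes

$$
\Delta(r_k)=1+r_{k-1}\qquad(k\ge0).
$$

In particular, $\Delta(\eta)=\pi\eta$ for $\eta\le1/\pi$.

**Corollary 1.** *Every LReLU network with nonnegative slopes and $\mathcal C_f(0)=\eta\in(0,1)$ satisfies*

$$
D_0\le\Delta(\eta),\qquad D_1\le\min\{\pi\eta,1\}.
$$

*For every $\eta$, one ReLU network attains both bounds. Moreover, $\Delta(\eta)<\min\{4\eta,1+\eta\}$ for all $\eta\in(0,1)$.*

When $\eta$ is close to $1$, the gap between $\Delta(\eta)$ and $1+\eta$ is small. The more useful information in that regime concerns how flat $\mathcal C_f$ can be.

**Corollary 2.** *In the setting of Theorem 1,*

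$$
\mathcal C_f'(0)\ge\frac{g(\eta)}{\pi},\qquad \min_{c\in[-1,1]}\mathcal C_f'(c)\ge\frac{2\alpha}{1+\alpha^2}\cdot\frac{g(\eta)}{\pi},
$$

*while $P'(0)\le g(\eta)$.*

As $\eta\to1$ we have $g(\eta)\sim\frac{2\sqrt2}{3}(1-\eta)^{3/2}$. For fixed $\alpha>0$, the worst-case slope therefore has exact order $(1-\eta)^{3/2}$.

Corollary 2 also controls Gram matrices. If $K$ is a correlation matrix, positive definiteness and the Schur product theorem give $\mathcal C_f(K)\succeq\mathcal C_f'(0)K\succeq\frac{g(\eta)}{\pi}K$, with $\mathcal C_f$ applied entrywise. This holds for every $\eta<1$ and every architecture.

Theorem 1 also compares the vanilla networks that TAT produces at different depths.

**Corollary 3.** *Fix $\eta\in(0,1)$. For each $L$ with $r_L\ge\eta$, let $F_L$ be the C map of the $L$-layer vanilla network whose common slope in $[0,1)$ is chosen so that $F_L(0)=\eta$. Then*

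$$
F_{L+1}\le F_L\ \text{ and }\ F_{L+1}'\ge F_L'\ \text{ on }[-1,0],\qquad F_{L+1}\ge F_L\ \text{ on }[0,1].
$$

*In particular, $D_0$ and $D_1$ are nonincreasing in $L$.*

Proposition 3 of Zhang et al. (2022) states that $F_L$ converges on $(-1,1)$ to a flow map of the ODE $\dot x=g(x)$. Corollary 3 shows that this convergence is monotone at every point.

Finally, the constant $\pi$ does not require the hypothesis $\alpha\ge0$.

**Proposition 2.** *Every LReLU network with arbitrary real slopes and $\mathcal C_f(0)=\eta$ satisfies $D_0,D_1\le\min\{\pi\eta,2\}$. For every $\eta\in[0,1)$, one such network attains both bounds.*

### 4.2 Bounds for smooth activation functions

For smooth activations, TAT enforces $\mathcal C'(1)=1$ and prescribes $\tau=\mathcal C_f''(1)$. The bound $2\tau$ is exact for one layer with a quadratic activation and $\tau\le1$, but it is not exact for deep networks. Fix $0<\kappa<1/2$ and let $S(c)=c+\frac\kappa2(1-c)^2$. As in (4), set $S_{k+\lambda}=(1-\lambda)S^k+\lambda S^{k+1}$.

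**Theorem 2.** *Suppose that the local C map of every nonlinear layer of $f$ satisfies $\mathcal C'(1)=1$ and $\mathcal C''(1)\le\kappa$, and let $\tau=\mathcal C_f''(1)$. Then $c\le\mathcal C_f(c)\le S_{\tau/\kappa}(c)$ on $[-1,1]$, and*

$$
D_0\le1+S_{\tau/\kappa}(-1)\le\frac{2\tau}{1+\tau-\kappa},\qquad D_1\le1-(1-2\kappa)^{\tau/\kappa}.
$$

*For all $\kappa$ and $\tau\ge0$, some network satisfying the hypotheses has $\mathcal C_f=S_{\tau/\kappa}$.*

Both bounds are strictly below $2\tau$ when $\tau>\kappa$. This covers the $L$-layer vanilla networks of TAT with $L\ge2$, where $\kappa=\tau/L$. We do not claim that the bound on $D_1$ is sharp. The extremal activation is quadratic. It is admissible in Theorem 2 of Zhang et al. (2022), although it does not meet the additional Q map condition $\mathcal Q'(1)=1$ that TAT imposes.

C maps are probability generating functions, so their iterates describe branching processes (Liang and Tran-Bach, 2022). Comparing such iterates with fractional linear maps, as we do to obtain $2\tau/(1+\tau-\kappa)$, is a classical technique in that theory (Agresti, 1974).

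## 5 Conclusions

We determined exactly how much the TAT condition $\mathcal C_f(0)=\eta$ says about the value of a Leaky ReLU network's C map at any other point, and how flat it allows that map to be. For every nonnegative slope, the worst case is a vanilla network followed by at most one residual block. Our results concern infinite-width C maps at initialization and make no claim about training. We have not determined the exact bounds for each fixed negative slope, or the exact derivative bound for smooth activations.

## References

- A. Agresti. Bounds on the extinction time distribution of a branching process. *Advances in Applied Probability* 6(2):322–335, 1974.
- Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Combette, N. Pustelnik and A. Venaille. Correlation flow governs learning at criticality. arXiv:2608.08350, 2026.
- A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.
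- S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- S. Hayou and G. Yang. Width and depth limits commute in residual networks. arXiv:2302.00453, 2023.
- A. Joudaki and T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.
- M. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
- M. Li, M. Nica and D. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. NeurIPS, 2022.
- T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *Journal of the American Statistical Association*, 2022.
- J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.
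- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- G. Zhang, A. Botev and J. Martens. Deep learning without shortcuts: Shaping the kernel with tailored rectifiers. ICLR, 2022. arXiv:2203.08120.

## A Technical Results and Proofs

Unless stated otherwise, $0<s\le1/\pi$ and $\mathcal C=\mathcal C_s$. To prove a property *by induction over $\mathcal F_s$*, we check it for $\mathrm{id}$ and show that it is preserved by $F\mapsto\mathcal C\circ F$ and by convex combinations with positive weights.

**Lemma 1.** *Every $F\in\mathcal F_s$ is a continuously differentiable, strictly increasing, convex self-map of $[-1,1]$, with $F(1)=F'(1)=1$ and $0\le F'\le1$. It is strictly convex unless $F=\mathrm{id}$. Consequently $c\le F(c)<1$ for $c<1$, and*

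$$
\max_c|F(c)-c|=1+F(-1),\qquad\max_c|F'(c)-1|=1-F'(-1). \tag{5}
$$

*For $c<1$, the map $t\mapsto P_t(c)$ is a continuous, strictly increasing bijection $[0,\infty)\to[c,1)$, and $t\mapsto P_t'(c)$ is nonincreasing.*

*Proof.* The derivative $\mathcal C'(c)=1-s\arccos c$ is strictly increasing, takes values in $[0,1]$, and equals $1$ at $c=1$. The first two claims follow by induction over $\mathcal F_s$. For strict convexity, note that $\mathcal C\circ G$ is strictly convex whenever $G$ is convex and injective.

Thus $F(c)-c$ is nonincreasing and vanishes at $1$, and $F'$ is nondecreasing. This gives $c\le F(c)<1$ and (5).

Since $g>0$ on $[-1,1)$, the orbit $\mathcal C^k(c)$ increases strictly to the only fixed point, which is $1$. Since $0\le\mathcal C'\le1$, the sequence $(\mathcal C^k)'(c)$ is nonincreasing. The last claims follow by linear interpolation in $t$. ∎

**Lemma 2.** *For $0<u\le1/\pi$, the function $c\mapsto g(\mathcal C_u(c))/g(c)$ is strictly increasing on $[-1,1)$.*

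*Proof.* Let $z=\mathcal C_u(c)\in(c,1)$, $\theta=\arccos c$ and $\omega=\arccos z$, so that $0<\omega<\theta\le\pi$. The derivative of the ratio has the sign of

$$
N=\theta\,g(z)-\omega\,(1-u\theta)\,g(c).
$$

Using $g(c)=\sin\theta-\theta\cos\theta$ and $u\,g(c)=\cos\omega-\cos\theta$, we get $(1-u\theta)g(c)=\sin\theta-\theta\cos\omega$. Hence

$$
N=\theta(\sin\omega-\omega\cos\omega)-\omega(\sin\theta-\theta\cos\omega)=\theta\omega\left(\frac{\sin\omega}{\omega}-\frac{\sin\theta}{\theta}\right)>0.\qquad∎
$$

The next lemma is the key step. Take the point a fraction $\lambda$ of the way from $c$ to $\mathcal C(c)$. Its image lies some fraction of the way from $\mathcal C(c)$ to $\mathcal C^2(c)$, and we show that this fraction increases with $c$. The proof uses the standard fact that a monotone likelihood ratio implies stochastic ordering.

**Lemma 3.** *For $\lambda\in(0,1)$ and $c\in[-1,1)$, define*

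$$
w_\lambda(c)=\frac{\mathcal C(\mathcal C_{\lambda s}(c))-\mathcal C(c)}{\mathcal C^2(c)-\mathcal C(c)}\in(0,1).
$$

*Then $w_\lambda$ is strictly increasing in $c$.*

*Proof.* For $v\in(0,1]$, let $z=z(c,v)=c+vs\,g(c)\in(-1,1)$ and $p_c(v)=\mathcal C'(z)>0$. Then

$$
w_\lambda(c)=\frac{\int_0^\lambda p_c(v)\,dv}{\int_0^1p_c(v)\,dv},
$$

and

$$
\frac{d}{dv}\log p_c(v)=\frac{s^2g(c)\,g''(z)}{\mathcal C'(z)}=s^2\cdot\frac{g(c)}{g(z)}\cdot g(z)g''(z)\cdot\frac1{\mathcal C'(z)}. \tag{6}
$$

Fix $v$. Then $z=\mathcal C_{vs}(c)$ is increasing in $c$, and the last three factors in (6) are positive. Each of them is decreasing in $c$:

- The factor $g(c)/g(z)$ is strictly decreasing by Lemma 2.
- The factor $g(z)g''(z)$ equals $1-\omega\cot\omega$ with $\omega=\arccos z$. This increases with $\omega\in(0,\pi)$, so it decreases with $z$.
- The factor $1/\mathcal C'(z)$ decreases with $z$ because $\mathcal C$ is convex.

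It follows that for $a<b$ the ratio $p_a/p_b$ is strictly increasing on $(0,1]$. With $m=p_a(\lambda)/p_b(\lambda)$, we obtain

$$
\int_0^\lambda p_a<m\int_0^\lambda p_b,\qquad\int_\lambda^1p_a>m\int_\lambda^1p_b.
$$

Dividing gives $\frac{w_\lambda(a)}{1-w_\lambda(a)}<\frac{w_\lambda(b)}{1-w_\lambda(b)}$, which is the claim. ∎

### Proof of Proposition 1

Fix $-1\le a<b<1$, and let $a_k=\mathcal C^k(a)$ and $b_k=\mathcal C^k(b)$, so that $a_k<b_k<1$. Define $H:[a,1)\to[b,1)$ by $H(P_t(a))=P_t(b)$. It suffices to prove that for all $F\in\mathcal F_s$,

$$
F(b)\ge H(F(a)),\quad\text{with equality only if }F=P_t\text{ for some }t. \tag{7}
$$

Indeed, the inequality in (7) says precisely that $t_F(b)\ge t_F(a)$.

*Step 1: $H$ is convex.* On $[a_k,a_{k+1}]$ the function $H$ is affine, with slope

$$
\frac{b_{k+1}-b_k}{a_{k+1}-a_k}=\frac{g(b_k)}{g(a_k)}.
$$

Lemma 2 gives $g(b_{k+1})/g(b_k)>g(a_{k+1})/g(a_k)$, so these slopes increase strictly with $k$. Hence $H$ is convex, with a corner at each $a_k$ for $k\ge1$.

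*Step 2: $\mathcal C(H(x))\ge H(\mathcal C(x))$, with equality only if $x$ is one of the $a_k$.* For $x=a_k$, both sides equal $b_{k+1}$. Otherwise $x=\mathcal C_{\lambda s}(a_k)$ for some $k$ and some $\lambda\in(0,1)$, and then $H(x)=\mathcal C_{\lambda s}(b_k)$. By the definition of $w_\lambda$,

$$
\mathcal C(x)=P_{k+1+w_\lambda(a_k)}(a),\qquad\mathcal C(H(x))=P_{k+1+w_\lambda(b_k)}(b).
$$

Lemma 3 now gives

$$
H(\mathcal C(x))=P_{k+1+w_\lambda(a_k)}(b)<P_{k+1+w_\lambda(b_k)}(b)=\mathcal C(H(x)).
$$

*Step 3: induction over $\mathcal F_s$.* Statement (7) holds for $\mathrm{id}=P_0$.

Suppose it holds for $G$, and let $F=\mathcal C\circ G$. By monotonicity of $\mathcal C$ and Step 2,

$$
F(b)=\mathcal C(G(b))\ge\mathcal C(H(G(a)))\ge H(\mathcal C(G(a)))=H(F(a)).
$$

If equality holds throughout, the first inequality forces $G=P_t$ for some $t$, and the second forces $t$ to be an integer. Then $F=P_{t+1}$.

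Suppose (7) holds for $F_1,\dots,F_n$, and let $F=\sum_ip_iF_i$ with $p_i>0$ and $\sum_ip_i=1$. By Step 1 and Jensen's inequality,

$$
F(b)\ge\sum_ip_iH(F_i(a))\ge H(F(a)).
$$

If equality holds throughout, then each $F_i$ is some $P_{t_i}$, and $H$ is affine on the smallest interval containing all the $F_i(a)$. By Step 1, all the $t_i$ then lie in one interval $[k,k+1]$. On that interval $P_t$ is affine in $t$, so $F=P_{\sum_ip_it_i}$. ∎

### Proof of Theorem 1

Let $F=\mathcal C_f$, which lies in $\mathcal F_s$ by (2). Let $t=t_F(0)$, so that $P=P_t$.

*(b)* By Proposition 1, $t_F(c)\le t$ for $c<0$ and $t_F(c)\ge t$ for $0<c<1$. If equality holds at any such $c$, then $F=P$. Since $F(c)=P_{t_F(c)}(c)$ and $P_u(c)$ is strictly increasing in $u$, this proves the comparisons with $P$ and the equality case.

As $\eta>0$, we have $F\ne\mathrm{id}$, so $F$ is strictly convex. It therefore lies strictly below the line through $(0,\eta)$ and $(1,1)$ on $(0,1)$, and strictly above it on $[-1,0)$.

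For attainment, take $k$ large enough that $p_k=\eta/\mathcal C^k(0)\le1$, and put

$$
G_k=(1-p_k)\,\mathrm{id}+p_k\,\mathcal C^k\in\mathcal F_s.
$$

Then $G_k(0)=\eta$, and $G_k(c)\to\eta+(1-\eta)c$ because $\mathcal C^k(c)\to1$. Convex combinations of $G_k$ and $P$ belong to $\mathcal F_s$ and take the value $\eta$ at $0$. As $k$ and the weights vary, their values at $c$ fill the stated interval.

*(c)* Let $c\in[-1,0]$ and $u=t_F(c)\le t$. For $b\in(c,1)$, Proposition 1 gives $F(b)\ge P_u(b)$, while $F(c)=P_u(c)$. Subtracting, dividing by $b-c$ and letting $b\downarrow c$ gives $F'(c)\ge P_u'(c)$. By Lemma 1, $P_u'(c)\ge P_t'(c)$.

*(a)* Apply (5) to $F$ and to $P$, and use (b) and (c) at $c=-1$. ∎

### Proof of Proposition 2

Let $A=\mathcal C_{2/\pi}$. By (2), the C map of every LReLU network lies in $\mathcal F_{2/\pi}$. We have $A'(c)=1-\frac2\pi\arccos c\in[-1,1]$, $A(\pm1)=1$ and $\min A=A(0)=2/\pi$. By induction, every $F\in\mathcal F_{2/\pi}$ maps $[-1,1]$ into itself, satisfies $|F'|\le1$, and can be written as a convex combination

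$$
F=(1-p)\,\mathrm{id}+\sum_ip_i\,A\circ G_i,\qquad G_i\in\mathcal F_{2/\pi},\quad\sum_ip_i=p\le1.
$$

Each $A\circ G_i$ has both deviations at most $2$, so $D_0,D_1\le2p\le2$. Also $\eta=F(0)\ge2p/\pi$, so $2p\le\pi\eta$. This proves the bounds.

For $\eta\le2/\pi$, the single layer $\mathcal C_\eta$ takes the value $\eta$ at $0$, and $1+\mathcal C_\eta(-1)=1-\mathcal C_\eta'(-1)=\pi\eta$.

For $2/\pi<\eta<1$, form $P_t$ from $A$ as in (4). Since $A^k(0)\to1$, some $t>1$ has $P_t(0)=\eta$. Now $P_t=P_{t-1}\circ A$, with $A(-1)=1$, $A'(-1)=-1$ and $P_{t-1}(1)=P_{t-1}'(1)=1$. Hence $P_t(-1)=1$ and $P_t'(-1)=-1$, so both deviations equal $2$. ∎

### Proof of Corollary 1

Every network with nonnegative slopes has its C map in $\mathcal F_{1/\pi}$, so we apply Theorem 1 with $\alpha=0$. Here $(\mathcal C^k(0),\mathcal C^k(-1))=(r_k,r_{k-1})$, and hence $1+P(-1)=\Delta(\eta)$.

If $\eta\le1/\pi$, then $P=\mathcal C_\eta$ and $1-P'(-1)=\pi\eta$. If $\eta\ge1/\pi$, then $P=P_{t-1}\circ\mathcal C$ and $\mathcal C'(-1)=0$, so $1-P'(-1)=1$.

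Finally, $\Delta(\eta)\le\pi\eta<4\eta$ by Proposition 2, and $\Delta(\eta)=1+P(-1)<1+P(0)=1+\eta$. ∎

### Proof of Corollary 2

We first show by induction over $\mathcal F_s$ that $F\circ\mathcal C\ge\mathcal C\circ F$. This is clear for $\mathrm{id}$. It is preserved by $F\mapsto\mathcal C\circ F$ because $\mathcal C$ is increasing. It is preserved by convex combinations because $\mathcal C$ is convex, so that

$$
\sum_ip_iF_i\circ\mathcal C\ge\sum_ip_i\,\mathcal C\circ F_i\ge\mathcal C\circ\sum_ip_iF_i.
$$

Let $\rho=1-\pi s=2\alpha/(1+\alpha^2)\ge0$, so that $\mathcal C(-1)=-\rho$ and $\mathcal C'(-1)=\rho$. Evaluating the inequality at $-1$ gives $F(-\rho)-F(-1)\ge s\,g(F(-1))$. Since $F$ is convex and $g$ is decreasing, every $F\in\mathcal F_s$ satisfies

$$
F'(0)\ge F'(-\rho)\ge\frac{F(-\rho)-F(-1)}{\pi s}\ge\frac{g(F(-1))}{\pi}\ge\frac{g(F(0))}{\pi}. \tag{8}
$$

This proves the first bound.

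For the second bound, Theorem 1 gives $\min_c\mathcal C_f'(c)\ge P_t'(-1)$, where $P_t(0)=\eta$. If $t\le1$, then $P_t'(-1)\ge\rho\ge\rho\,g(\eta)/\pi$. If $t>1$, we apply (8) to $P_{t-1}$, which has $P_{t-1}(0)\le\eta$, and obtain

$$
P_t'(-1)=\rho\,P_{t-1}'(-\rho)\ge\rho\,g(\eta)/\pi.
$$

Lastly, for $0\le u\le s$, convexity of $g$ gives $g(\mathcal C_u(c))\ge g(c)(1+ug'(c))=g(c)\,\mathcal C_u'(c)$. Applying this to each factor in the composition (4) and using the chain rule yields $P'(0)\le g(P(0))/g(0)=g(\eta)$. ∎

### Proof of Corollary 3

The map $s\mapsto\mathcal C_s^L(0)$ is continuous and strictly increasing on $[0,1/\pi]$, with range $[0,r_L]$. So there is a unique $s_L\in(0,1/\pi]$ with $\mathcal C_{s_L}^L(0)=\eta$, and $F_L=\mathcal C_{s_L}^L$.

Since $\mathcal C_{s_L}^{L+1}(0)>\eta$, we have $s_{L+1}<s_L$. Thus $F_{L+1}\in\mathcal F_{s_L}$ and $F_{L+1}(0)=\eta$. For the parameter $s_L$, the extremal map of Theorem 1 is $P_L=F_L$, and all the claims follow from that theorem. ∎

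### Proof of Theorem 2

*One layer.* Let $\mathcal C$ be the local map of a nonlinear layer, and write $\mathcal C''(1)=\lambda\kappa$ with $\lambda\in[0,1]$. Positive definiteness gives $|\mathcal C'|\le\mathcal C'(1)=1$ and $|\mathcal C''|\le\lambda\kappa$ on $[-1,1]$. Taylor's theorem at $1$ then gives

$$
\mathcal C\le(1-\lambda)\,\mathrm{id}+\lambda S=S_\lambda,\qquad1\ge\mathcal C'\ge1-2\lambda\kappa\ge(1-2\kappa)^\lambda. \tag{9}
$$

*Properties of $S_t$.* Since $\kappa<1/2$, the map $S$ is a convex, increasing self-map of $[-1,1]$. The increments $S^{k+1}(c)-S^k(c)=\frac\kappa2(1-S^k(c))^2$ are nonincreasing in $k$, so $t\mapsto S_t(c)$ is concave. Convexity of $S$ gives $S\circ S_t\le S_{t+1}$. Therefore, for $\lambda\in[0,1]$,

$$
S_\lambda\circ S_t\le(1-\lambda)S_t+\lambda S_{t+1}\le S_{t+\lambda}. \tag{10}
$$

*Induction over the network.* The map $F$ at every node has $F(1)=F'(1)=1$. Put $\ell(F)=F''(1)/\kappa$. By the chain rule, the layer above adds $\lambda$ to $\ell$, and a normalized sum averages $\ell$. We claim that

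$$
F\le S_{\ell(F)},\qquad(1-2\kappa)^{\ell(F)}\le F'\le1.
$$

This holds for $\mathrm{id}$. Nonlinear layers preserve it by (9), (10) and monotonicity of $S_\lambda$. Normalized sums preserve it by Jensen's inequality, because $S_t(c)$ is concave in $t$ and $(1-2\kappa)^t$ is convex in $t$.

At the output, $\ell(\mathcal C_f)=\tau/\kappa$, which gives the bound on $D_1$. Moreover, $\mathcal C_f(c)-c$ is nonincreasing and vanishes at $1$. Hence $\mathcal C_f(c)\ge c$ and $D_0=1+\mathcal C_f(-1)\le1+S_{\tau/\kappa}(-1)$.

*Closed form.* Let $u_t=1-S_t(-1)\in(0,2]$. For integers $k\ge0$ we have $u_{k+1}=u_k(1-\kappa u_k/2)$, so

$$
\frac1{u_{k+1}}-\frac1{u_k}=\frac{\kappa/2}{1-\kappa u_k/2}\le\frac{\kappa}{2(1-\kappa)}.
$$

Since $u_0=2$, it follows that $u_k\ge2(1-\kappa)/(1-\kappa+k\kappa)$. The right side is convex in $k$ and $u_t$ interpolates linearly, so the same bound holds for all real $t\ge0$. At $t=\tau/\kappa$ it gives $2-u_t\le2\tau/(1+\tau-\kappa)$.

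*Attainment.* The activation

$$
\phi(x)=\sqrt{\kappa/2}+\sqrt{1-\kappa}\,x+\tfrac{\sqrt\kappa}{2}(x^2-1)
$$

has local C map $\frac\kappa2+(1-\kappa)c+\frac\kappa2c^2=S(c)$. With this activation, the architecture in (4) realizes $S_t$ for every $t\ge0$, and $S_t''(1)=\kappa t$. ∎
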